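\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\DeclareMathOperator{\Adj}{Adj}
\DeclareMathOperator{\Det}{Det}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\rel}{rel}
\DeclareMathOperator{\tr}{tr}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\mean}[1]{\left\langle #1 \right\rangle_{\varepsilon}}

\newtheorem{thm}{Theorem}
\newtheorem{remark}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ntn}[thm]{Notation}

\title{On Trading Scalars for Degree in Fraction Free Matrix Inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strassen reduced matrix inversion to matrix multiplication in 1969 \cite{Str69}. In 2019 Tonks \cite{Ton19} analysed a fraction free form of this reduction, in which $\bigO(n)$ scalar factors are cancelled and the intermediate matrices still have degree of order $n$ in the entries of the input. He contrasted this with the univariate case, where halving the size only doubles the degree. We determine how far the degree can be lowered, for the $n\times n$ matrix of independent symbols in characteristic zero. Suppose that $s$ freely chosen scalars are regarded as constants. We show that the least $s$ for which the inverse becomes a polynomial of degree less than $e$ in the entries is $n^2/e$, up to an additive error of at most $n$. In particular, every choice of $\bigO(n)$ scalars leaves degree $\Omega(n)$. We deduce that the determinant is not an algebraic function of fewer than $n^2/e-n$ polynomials of degree at most $e$. Hence a recursion on the symbolic matrix that halves the amount of data at each level, and retains enough to recover the determinant, must reach degree $\Omega(2^\ell)$ at level $\ell$. Block Krylov sequences attain this rate. The lower bounds come from a maximum principle on varieties of matrices.
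\end{abstract}

\section{Background}

In all that follows $F$ is a field of characteristic zero, $A$ is a square matrix of size $n$, and $e$ is a positive integer. We write $F(A)$ for the field generated over $F$ by the entries of $A$. We call $A$ \emph{symbolic} if its $n^2$ entries are algebraically independent over $F$. As in \cite{Ton19}, $A$ has \emph{binary size} if $n$ is a power of two, and its quadrants are then written $A_{1,1},A_{1,2},A_{2,1},A_{2,2}$. Binary size is assumed only where stated.

Degree means total degree, and is normally measured in the entries of $A$. If we substitute polynomials of degree $d$ in $x_1,\dots,x_m$ for the entries of a symbolic matrix, then an expression of degree $e$ acquires degree at most $ed$. Equality holds for a general substitution, for every $m\geq1$. Degree $e$ below therefore corresponds to degree $ed$ in \cite{Ton19}.

\subsection{Fraction Free Inversion via Matrix Multiplication}\label{sect:history}

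Strassen's method \cite{Str69} inverts $A_{1,1}$ and then its Schur complement. The fraction free version studied by Tonks \cite{Ton19} replaces the latter by
\begin{equation}\label{eqn:delta}
\Delta(A)=\Det(A_{1,1})\,A_{2,2}-A_{2,1}\Adj(A_{1,1})\,A_{1,2},
\end{equation}
which has degree $\frac n2+1$. Further down the recursion, the entries of a matrix may share a large common factor, called its \emph{content}. Tonks proposes to remove $\bigO(n)$ contents by GCD computations, with the aim of keeping every intermediate matrix at degree $\bigO(n)$. He ends by comparing this with inversion over $F[x]$ \cite{GJV03,JV05}. There a generic matrix of degree $d$ is reduced in $\ell$ steps to $2^\ell$ matrices of size $n/2^\ell$ and degree only $2^\ell d$.

The GCDs can be avoided. Sylvester's identity shows that the factors to be removed are powers of leading minors \cite{Bar68}, and the recursive adjugate algorithms of Malaschonok and Akritas \cite{Mal00,AM06} use this. Very recently Villard \cite{Vil26} removed the divisions altogether: he computes the determinant and adjugate in $\bigO(n^\omega)$ ring operations, for any feasible matrix multiplication exponent $\omega>2$.

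Our concern is the degree. The expanded adjugate has degree $n-1$, but this fact leaves two questions open. First, a scalar such as a content or a determinant need not be expanded into the matrices at all. It can be given a name and carried as a coefficient, which is a standard way to manage expression swell \cite{ZCJM06}. How many scalars must be treated like this before the matrices have low degree? Second, a different recursion might pass down data of much lower degree than $\Delta(A)$. How low can that degree be?

\subsection{Degree Modulo Scalars}

\begin{defn}\label{defn:degree}
Let $A$ and $C$ be matrices over a field $L\supseteq F$, and let $K$ be a subfield of $L$. We say that $C$ has \emph{degree less than $e$ in $A$ over $K$} if every entry of $C$ is a polynomial of degree less than $e$ in the entries of $A$, with coefficients in $K$. When $K=F(h_1,\dots,h_s)$ for some $h_1,\dots,h_s\in L$, we say that $C$ has degree less than $e$ in $A$ \emph{modulo $s$ scalars}.
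\end{defn}

The scalars may have any degree and may cost any amount to compute. Multiplying or dividing a matrix by one of them does not change its degree, so cancellation of content is covered. The polynomials need not come from block operations. For example, the Cayley--Hamilton theorem writes $A^{-1}$ as a polynomial of degree $n-1$ with $n$ scalars. At the other extreme, naming all $n^2$ entries of $A$ gives degree $0$.

A matrix with dependent entries may have a simpler inverse than the symbolic matrix, through what \cite{Ton19} calls accidental factors. We measure the dependence as follows.

\begin{defn}
The \emph{number of relations} of $A$ is $\rel(A)=n^2-\trdeg_F F(A)$. Thus $A$ is symbolic exactly when $\rel(A)=0$.
\end{defn}

Our main result, Theorem \ref{thm:main}, is that if $A^{-1}$ has degree less than $e$ in $A$ modulo $s$ scalars, then
\[
s+\rel(A)\ \geq\ \frac{n^2}{e}-n.
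\]
Theorem \ref{thm:upper} shows that $n\lceil n/e\rceil$ scalars suffice for the symbolic matrix. Together these answer the first question up to an additive error of $n$. Theorem \ref{thm:delta} gives a lower bound of the same kind for every $\Delta$ in the recursion. Theorems \ref{thm:data} and \ref{thm:levels} answer the second question up to a constant factor, for data that determine the determinant of the symbolic matrix.

\section{Analysis of Degree Bloat}

\subsection{Low Degree Formulae for the Inverse}

We begin with the construction, which shows what a lower bound should aim for. The idea is to alter a few rows of $A$ so that it becomes unipotent of index at most $e$. Algorithm \ref{alg:P} does this by the classical ``deadbeat'' feedback of linear control theory \cite{Kal60,Kai80}.

\begin{algorithm}[H]
\caption{Choice of scalars for an inverse of degree less than $e$.}
\label{alg:P}
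\begin{algorithmic}
\STATE \textbf{Input:} a symbolic matrix $A$ of size $n$, and $e\geq1$
\STATE \textbf{Output:} a matrix $P$ over $F(A)$ with $(I-PA)^e=0$, which agrees with $I$ outside its first $\lceil n/e\rceil$ rows
\STATE $r\leftarrow\lceil n/e\rceil$, \quad $U\leftarrow$ the first $r$ columns of $I$, \quad $N\leftarrow I-A$
\STATE $V_0\leftarrow0$, \quad $V_j\leftarrow$ the column span of $(N^{-1}U,\dots,N^{-j}U)$ for $1\leq j\leq e$
\STATE choose a basis of $F(A)^n$ that contains a basis of every $V_j$
\FOR{each basis vector $z$}
\STATE $j\leftarrow$ the least index with $z\in V_j$
\STATE choose $c_z\in F(A)^r$ with $Nz+Uc_z\in V_{j-1}$
\ENDFOR
\STATE $G\leftarrow$ the $r\times n$ matrix with $Gz=c_z$ for every basis vector $z$
\STATE $P\leftarrow I-UGA^{-1}$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
Algorithm \ref{alg:P} is correct. Hence the inverse of a symbolic matrix $A$ has degree less than $e$ in $A$ modulo $n\lceil n/e\rceil$ scalars from $F(A)$.
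\end{thm}

\begin{proof}
The matrix $N$ is symbolic, and so invertible. Since $re\geq n$, the matrix $(U,NU,\dots,N^{e-1}U)$ has at least $n$ columns. Its first $n$ columns are independent, because they form the identity when $N$ is specialised to the shift by $r$ places. Multiplying by $N^{-e}$ shows that $V_e=F(A)^n$, so the index $j$ in the loop exists. The vector $c_z$ exists because $NV_j$ is the sum of $V_{j-1}$ and the column span of $U$.

By construction, $N+UG$ maps $V_j$ into $V_{j-1}$ for $1\leq j\leq e$. So $(N+UG)^e=0$, and $N+UG=I-PA$. It follows that
\begin{equation}\label{eqn:formula}
A^{-1}=\sum_{j=0}^{e-1}(I-PA)^j\,P.
\end{equation}
The last $n-r$ rows of $U$ are zero, so $P$ agrees with $I$ in those rows. We take the $rn$ entries in the first $r$ rows of $P$ as the scalars.
\end{proof}

\subsection{Growth of the Inverse on a Variety}

Fixing the values of $s$ scalars confines $A$ to a variety of codimension at most $s$, on which the inverse is a polynomial of degree less than $e$. We now show that such a variety has large codimension. The only property of the polynomial that we use is its rate of growth.

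\begin{ntn}
For a complex matrix $M$, we write $\|M\|$ for the operator norm and $|M|$ for the Frobenius norm. For vectors, $|\cdot|$ is the Euclidean norm. The matrix of $k\times k$ minors of $M$ is $\Lambda^kM$. The norm $\|\Lambda^kM\|$ is the product of the $k$ largest singular values of $M$, so it is at most $\|M\|^k$. For a function $f$ of a complex variable $t$, $\mean{f}$ is its mean over the circle $|t|=\varepsilon$. Error terms in this subsection refer to $t\to0$ or $\varepsilon\to0$.
\end{ntn}

We first need an estimate for the operator norm along a holomorphic curve. It does not require the largest singular value to be simple.

\begin{thm}\label{thm:mean}
Let $M(t)=M_0+t^\nu N+\bigO(t^{\nu+1})$ be a square matrix, holomorphic near $t=0$, where $\nu\geq1$. Suppose that $M_0$ is diagonal, with first entry $1$ and $\|M_0\|=1$. Then
\[
\mean{\log\|M\|^2}\ \geq\ \varepsilon^{2\nu}\sum_{l\neq1}\left(|N_{l1}|^2+|N_{1l}|^2\right)+\bigO(\varepsilon^{2\nu+1}).
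\]
\end{thm}

\begin{proof}
Let $\mu(t)$ be the upper left entry of $M(t)$, so that $\mu(0)=1$, and write
\[
M=\mu M',\qquad M'=\begin{pmatrix}1&\beta^T\\ \alpha&D\end{pmatrix}.
\]
Here $D$ is holomorphic, $\alpha=t^\nu\alpha_0+\bigO(t^{\nu+1})$ and $\beta=t^\nu\beta_0+\bigO(t^{\nu+1})$, where $\alpha_0=(N_{l1})_{l\neq1}$ and $\beta_0=(N_{1l})_{l\neq1}$. The function $\log|\mu|^2$ is harmonic near $0$ and vanishes at $0$. Its mean is therefore zero, and we may replace $M$ by $M'$.

Take the column vectors $x=(1,\alpha)$ and $y=(1,\bar\beta)$. Then
\[
x^*M'y=1+|\alpha|^2+|\beta|^2+\alpha^*D\bar\beta.
\]
From $\|M'\|\geq|x^*M'y|/(|x||y|)$ we obtain, on the circle $|t|=\varepsilon$,
\begin{align*}
\log\|M'\|^2&\geq\log|x^*M'y|^2-\log(1+|\alpha|^2)-\log(1+|\beta|^2)\\
&=|\alpha|^2+|\beta|^2+2\operatorname{Re}(\alpha^*D\bar\beta)+\bigO(\varepsilon^{4\nu}).
\end{align*}
Up to $\bigO(\varepsilon^{2\nu+1})$, the term $\alpha^*D\bar\beta$ is a constant multiple of $\bar t^{\,2\nu}$, which has mean zero. Up to the same error, $|\alpha|^2+|\beta|^2=\varepsilon^{2\nu}(|\alpha_0|^2+|\beta_0|^2)$. As $4\nu\geq2\nu+1$, the claim follows.
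\end{proof}

\begin{thm}\label{thm:variety}
Let $W$ be a nonempty Zariski closed subset of $\CC^{n\times n}$ consisting of invertible matrices. Suppose that for some constant $C$,
\[
\|X^{-1}\|^2\leq C\,(1+|X|^2)^{e-1}\qquad\text{for all }X\in W.
\]
Then $W$ has codimension at least $\frac{n^2}{e}-n$.
\end{thm}

\begin{proof}
We may assume that $e\leq n$, as the bound is negative otherwise. Passing to a component of largest dimension, we may also assume that $W$ is irreducible. We will find a point of $W$ at which a certain function is largest, and a large linear space of directions in which that function increases on average.

\medskip\noindent\emph{The function.} Put
\[
r=\left\lfloor\frac ne\right\rfloor,\qquad \kappa_0=(e-1)\frac{r(r+1)}2,\qquad\kappa=\kappa_0+\frac12,
\]
and note that $\kappa_0$ is an integer. For invertible $X$ define
\begin{equation}\label{eqn:u}
u(X)=\sum_{k=1}^r\log\|\Lambda^k(X^{-1})\|^2-\kappa\log(1+|X|^2).
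\end{equation}
By the growth hypothesis, $u(X)\leq C'-\frac12\log(1+|X|^2)$ on $W$, for some constant $C'$. Since $W$ is closed and $u$ is continuous on it, $u$ attains its maximum over $W$ at some point $X_0$.

Multiplying on the left and right by fixed unitary matrices preserves $u$, the hypotheses and the dimension of $W$. By the singular value decomposition, we may therefore assume that
\[
X_0=\operatorname{diag}(\sigma_1,\dots,\sigma_n),\qquad0<\sigma_1\leq\dots\leq\sigma_n.
\]
Put $\rho_i=\sigma_i^2/(1+|X_0|^2)$, so that $\sum_i\rho_i<1$.

\medskip\noindent\emph{The directions.} Consider the pairs $(i,j)$ with $1\leq i\leq n$ and $1\leq j\leq\min(r,i-1)$. There are $\sum_{j=1}^r(n-j)=rn-\frac{r(r+1)}2$ of them. Give such a pair the weight
\[
w_{ij}=\#\{k:\ 1\leq k\leq r,\ j\leq k<i\}=\min(r,i-1)-j+1.
\]
Call the pair \emph{good} if $w_{ij}>\kappa\rho_i$, and \emph{bad} otherwise. For fixed $i$ the weights are distinct positive integers, so at most $\kappa\rho_i$ of these pairs are bad. The total number of bad pairs is thus less than $\kappa$, and hence at most $\kappa_0$.

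Let $T$ be the space of matrices that vanish outside the positions $(i,j)$ and $(j,i)$ with $(i,j)$ good. Write $n=er+a$ with $0\leq a<e$. Then
\begin{equation}\label{eqn:dimT}
\begin{aligned}
\dim T&\geq2\left(rn-\frac{r(r+1)}2-\kappa_0\right)=2rn-er(r+1)\\
&=\frac{n^2}e-n+\frac{a(e-a)}e\ \geq\ \frac{n^2}e-n.
\end{aligned}
\end{equation}

\medskip\noindent\emph{The contradiction.} Suppose that $W$ has codimension less than $\dim T$. By the affine dimension theorem, every component of $W\cap(X_0+T)$ has positive dimension, so this intersection contains a curve through $X_0$. Parametrising a branch of that curve gives a holomorphic map from a small disc into $W$,
\[
X(t)=X_0+t^\nu Z+\bigO(t^{\nu+1}),\qquad\nu\geq1,\quad0\neq Z\in T.
\]
No smoothness of $W$ is needed for this. The inverse $Y(t)=X(t)^{-1}$ satisfies
\[
Y(t)=X_0^{-1}-t^\nu X_0^{-1}ZX_0^{-1}+\bigO(t^{\nu+1}).
\]

Fix $k\leq r$ and let $M(t)=\sigma_1\cdots\sigma_k\,\Lambda^kY(t)$. Its rows and columns are indexed by the $k$-subsets of $\{1,\dots,n\}$, and we list $J_0=\{1,\dots,k\}$ first. Because the $\sigma_i$ are in increasing order, $M$ satisfies the hypotheses of Theorem \ref{thm:mean}. Let $N$ be its coefficient of $t^\nu$.

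For $j\leq k<i$ let $J=(J_0\setminus\{j\})\cup\{i\}$. In the submatrix of $Y$ with rows $J$ and columns $J_0$, every entry of row $i$ and of column $j$ is $\bigO(t^\nu)$. A term of its determinant that avoids the entry $Y_{ij}$ is therefore $\bigO(t^{2\nu})$. So that determinant equals
\[
\pm\,Y_{ij}\prod_{l\leq k,\ l\neq j}\sigma_l^{-1}+\bigO(t^{2\nu}),\qquad\text{where }\ Y_{ij}=-t^\nu\frac{Z_{ij}}{\sigma_i\sigma_j}+\bigO(t^{\nu+1}).
\]
Hence $N_{J,J_0}=\pm Z_{ij}/\sigma_i$, and in the same way $N_{J_0,J}=\pm Z_{ji}/\sigma_i$. Different pairs $(i,j)$ give different sets $J$, so Theorem \ref{thm:mean} yields
\begin{equation}\label{eqn:gain}
\mean{\log\|\Lambda^kY\|^2}-\log\|\Lambda^kY(0)\|^2\ \geq\ \varepsilon^{2\nu}\sum_{j\leq k<i}\frac{|Z_{ij}|^2+|Z_{ji}|^2}{\sigma_i^2}+\bigO(\varepsilon^{2\nu+1}).
\end{equation}

For the last term of (\ref{eqn:u}), Parseval's identity gives $\mean{|X|^2}=|X_0|^2+\varepsilon^{2\nu}|Z|^2+\bigO(\varepsilon^{2\nu+2})$. The logarithm lies below its tangent lines, so
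\begin{equation}\label{eqn:loss}
\mean{\log(1+|X|^2)}-\log(1+|X_0|^2)\ \leq\ \varepsilon^{2\nu}\frac{|Z|^2}{1+|X_0|^2}+\bigO(\varepsilon^{2\nu+2}).
\end{equation}
We sum (\ref{eqn:gain}) over $1\leq k\leq r$ and subtract $\kappa$ times (\ref{eqn:loss}). Since $Z\in T$, the result is
\[
\mean{u(X)}-u(X_0)\ \geq\ \varepsilon^{2\nu}\sum_{(i,j)\text{ good}}(w_{ij}-\kappa\rho_i)\,\frac{|Z_{ij}|^2+|Z_{ji}|^2}{\sigma_i^2}+\bigO(\varepsilon^{2\nu+1}).
\]
The sum is positive because $Z\neq0$. For small $\varepsilon$ this contradicts the choice of $X_0$. So $W$ has codimension at least $\dim T$, and (\ref{eqn:dimT}) completes the proof.
\end{proof}

\begin{remark}
Bounding the dimension of a variety by counting subharmonic directions at a maximum is a classical device from the theory of $q$-convexity \cite{AG62}. The work here lies in the choice of (\ref{eqn:u}). Summing over $k$ spreads the weights evenly over $1,\dots,r$, so the count of bad pairs does not depend on how the $\rho_i$ are distributed. The same idea underlies the uniform strategies in Lotto games \cite{Har08}.
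\end{remark}

\begin{remark}\label{rmk:symplectic}
A negative term of order $n$ is necessary in Theorem \ref{thm:variety}. For even $n$, inversion is linear on the symplectic group, whose codimension is $\frac{n^2}2-\frac n2$.
\end{remark}

\subsection{Scalars and Cancellations}

\begin{thm}\label{thm:main}
Let $F\subseteq K\subseteq L$ be fields of characteristic zero with $\trdeg_FK\leq s$. Let $A$ be an invertible matrix of size $n$ over $L$. If $A^{-1}$ has degree less than $e$ in $A$ over $K$, then
\[
s+\rel(A)\ \geq\ \frac{n^2}e-n.
\]
In particular, for symbolic $A$, the least number of scalars modulo which $A^{-1}$ has degree less than $e$ lies between $\frac{n^2}e-n$ and $\frac{n^2}e+n$.
\end{thm}

\begin{proof}
Write $A^{-1}=B(A)$, where $B(X)$ is a matrix of polynomials over $K$, of degree less than $e$, in $n^2$ indeterminates $X=(X_{ij})$. Let $K_0\subseteq K$ be the field generated over $\mathbb Q$ by the coefficients of $B$. Let $R$ be the quotient of $K_0[X]$ by the entries of $XB(X)-I$. The domain $K_0[A]$ is a quotient of $R$, so $R\neq0$ and
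\[
\trdeg_KK(A)\leq\trdeg_{K_0}K_0(A)\leq\dim R.
\]
The field $K_0$ is finitely generated, so it embeds in $\CC$. Extending the ground field does not change the dimension of $R$. Hence $\dim R$ is the dimension of the nonempty set
\[
W=\{X\in\CC^{n\times n}:\ XB(X)=I\}.
\]
This set is Zariski closed, and $X^{-1}=B(X)$ on it, so Theorem \ref{thm:variety} applies. We conclude that
\[
n^2-\rel(A)=\trdeg_FF(A)\leq s+\trdeg_KK(A)\leq s+n^2-\left(\frac{n^2}e-n\right).
\]
The last assertion follows from this and Theorem \ref{thm:upper}.
\end{proof}

\begin{remark}\label{rmk:linear}
A fraction free inverse is a pair $(B,c)$ with $AB=cI$ and $c\neq0$. Suppose that $A$ is symbolic and that $B$ has degree less than $e$ modulo $s$ scalars. Counting $c$ as one more scalar gives
\[
e\ \geq\ \frac{n^2}{s+n+1}.
\]
The recursion of \cite{Ton19} produces $\bigO(n)$ determinants and contents. Even if they are all carried as unexpanded symbols, the output has degree $\Omega(n)$. The same is true of any other $\bigO(n)$ scalars in any other method. Bounded degree requires $\Omega(n^2)$ scalars.
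\end{remark}

\begin{remark}
Theorem \ref{thm:main} also measures how special a matrix must be for accidental content to lower the degree. Suppose that $A$ is invertible and that $\Adj(A)$ is a scalar multiple of a matrix of degree less than $e$ in $A$ over $F$. Then $\rel(A)\geq\frac{n^2}e-n-1$.

This is again sharp up to $\bigO(n)$. Let $e\leq n$, let $A$ be symbolic, and take $P$ from Algorithm \ref{alg:P}. Let $g\in F[A]$ be a common denominator of the entries of $P$, and consider the polynomial matrix $A'=gPA$. Then $(gI-A')^e=0$, so $g=\tr(A')/n$ and
\[
\Adj(A')=g^{\,n-e}\sum_{j=0}^{e-1}g^{\,e-1-j}(gI-A')^j.
\]
The sum has degree less than $e$ in $A'$ over $F$. The field $F(A')$ contains $g$, and hence contains the last $n-\lceil n/e\rceil$ rows of $A$. Therefore $\rel(A')\leq n\lceil n/e\rceil$.
\end{remark}

\subsection{Intermediate Matrices and Mixed Cases}

Let $A$ be symbolic and of binary size $n\geq2$. The recursion of \cite{Ton19} forms a binary tree with root $A$, in which a node $C$ has left child $C_{1,1}$ and right child $\Delta(C)$. We allow each child to be divided by any nonzero element of $F(A)$, which covers every policy for cancelling content. The following theorem treats all right children, including the ``mixed cases'' reached by a path that turns both ways.

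\begin{thm}\label{thm:delta}
Let $\Delta$ be a right child of size $b$ in this tree. If $\Delta$ has degree less than $e$ in $A$ modulo $s$ scalars, then
\[
s\ \geq\ \frac{b^2}e-b-1.
\]
For the right child of the root, where $b=\frac n2$, and for $e\geq3$, a suitable choice of $b\lceil b/(e-2)\rceil+1$ scalars suffices.
\end{thm}

\begin{proof}
Let $S_{k,b}$ be the Schur complement of the leading block of size $k$ in the leading block of size $k+b$ of $A$, so that $S_{0,n}=A$. The upper left quadrant of $S_{k,2b}$ is $S_{k,b}$. Since elimination may be done in stages, the Schur complement of that quadrant is $S_{k+b,b}$. By induction down the tree, every node of size $b$ is a nonzero scalar multiple of some $S_{k,b}$, and $k\geq b$ for a right child. So $\Delta=\lambda S_{k,b}$ with $\lambda\neq0$ and $k\geq b$.

Let $M$ be the block of $A$ in rows and columns $k-b+1,\dots,k$. Let $F'$ be the field generated over $F$ by all the other entries of $A$. Then
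\[
S_{k-b,2b}=\begin{pmatrix}M-E&B\\ C&D\end{pmatrix}
\]
with $E,B,C,D$ defined over $F'$. Each of $B$ and $C$ is a block of $A$ minus a matrix that does not involve that block, so both are invertible. From $S_{k,b}=D-C(M-E)^{-1}B$ we get
\[
(M-E)^{-1}=C^{-1}\left(D-\lambda^{-1}\Delta\right)B^{-1}.
\]
Let $h_1,\dots,h_s$ be the scalars. The right hand side has degree less than $e$ in $M-E$ over $F'(h_1,\dots,h_s,\lambda)$, and $M-E$ is symbolic over $F'$. Theorem \ref{thm:main}, with $F'$ in place of $F$, gives $s+1\geq b^2/e-b$.

For the last assertion, we have $\Delta=\lambda(A_{2,2}-A_{2,1}A_{1,1}^{-1}A_{1,2})$. Apply Theorem \ref{thm:upper} to $A_{1,1}$ with $e-2$ in place of $e$, and add $\lambda$ to the scalars.
\end{proof}

\subsection{Halving the Size and Doubling the Degree}

We turn to the second question of Section \ref{sect:history}. In this subsection degree has its ordinary meaning, and no scalars are treated as constants. The first step of the fraction free recursion passes down the $n^2/2$ entries of $A_{1,1}$ and $\Delta(A)$. These determine the determinant, since $\Det(A)=\Det(\Delta(A))/\Det(A_{1,1})^{n/2-1}$. We assume no more than this of a competing method. Its data need not be arranged in matrices, and the cost of recovering the determinant from them is ignored.

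\begin{thm}\label{thm:data}
Let $A$ be symbolic, and let $\varphi_1,\dots,\varphi_s\in F[A]$ have degree at most $e$. If $\Det(A)$ is algebraic over $F(\varphi_1,\dots,\varphi_s)$, then $s\geq\frac{n^2}e-n$.
\end{thm}

\begin{proof}
Keeping only a transcendence basis among the $\varphi_l$, we may assume that they are algebraically independent. Choose a nonzero $Q\in F[z_1,\dots,z_s,y]$ of least degree in $y$ with $Q(\varphi_1,\dots,\varphi_s,\Det(A))=0$. This degree is positive. Let $q_1,\dots,q_s,q$ be the partial derivatives of $Q$ with respect to $z_1,\dots,z_s,y$, evaluated at $(\varphi_1,\dots,\varphi_s,\Det(A))$. By minimality, and because the characteristic is zero, $q\neq0$.

The $(i,j)$ entry of $\Adj(A)$ is the derivative of $\Det(A)$ with respect to the entry $a_{ji}$ of $A$. Differentiating the relation therefore gives
\[
(A^{-1})_{ij}=-\sum_{l=1}^s\frac{q_l}{q\,\Det(A)}\,\frac{\partial\varphi_l}{\partial a_{ji}}.
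\]
So $A^{-1}$ has degree less than $e$ in $A$ over $K=F(\varphi_1,\dots,\varphi_s,\Det(A))$. As $\trdeg_FK=s$, Theorem \ref{thm:main} applies.
\end{proof}

At level $\ell$ of a recursion with two calls of half the size, there are $2^\ell$ matrices of size $n/2^\ell$, and so $n^2/2^\ell$ entries in all. The upper bound in the next theorem is the known block Krylov construction \cite{Cop94,KV04}, which we recall for completeness.

\begin{thm}\label{thm:levels}
Let $A$ be symbolic and of binary size $n$, and let $1\leq\ell<\log_2n$. Let $e_\ell$ be the least $e$ such that $\Det(A)$ is a rational function of at most $n^2/2^\ell$ polynomials of degree at most $e$. Then
\[
\tfrac23\cdot2^\ell\ \leq\ e_\ell\ <\ 4\cdot2^\ell.
\]
If $4^\ell\leq n$, then $e_\ell\geq2^\ell$.
\end{thm}

\begin{proof}
Theorem \ref{thm:data} gives
\[
e_\ell\ \geq\ \frac{2^\ell}{1+2^\ell/n}\ =\ 2^\ell-\frac{4^\ell}{n+2^\ell}.
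\]
This is at least $\frac23\cdot2^\ell$, because $2^\ell\leq n/2$. When $4^\ell\leq n$ it exceeds $2^\ell-1$, and $e_\ell$ is an integer.

For the upper bound, put $p=2^{\ell+1}$ and $b=n/p$. Let $U$ consist of the first $b$ columns of $I$, and let $H_k=U^TA^kU$, so that $H_0$ is the identity. Let $\mathcal R$ have block columns $U,AU,\dots,A^{p-1}U$, and let $\mathcal L$ have block rows $U^T,U^TA,\dots,U^TA^{p-1}$. Both are invertible, as they become permutation matrices when $A$ is specialised to the cyclic shift by $b$ places. Now
\[
\mathcal L\mathcal R=(H_{i+j})_{0\leq i,j<p},\qquad\mathcal LA\mathcal R=(H_{i+j+1})_{0\leq i,j<p}.
\]
So $\Det(A)=\Det(\mathcal LA\mathcal R)/\Det(\mathcal L\mathcal R)$ is a rational function of the entries of $H_1,\dots,H_{2p-1}$. There are $(2p-1)b^2<n^2/2^\ell$ such entries, each of degree at most $2p-1<4\cdot2^\ell$.
\end{proof}

Thus the degree of order $nd$ that \cite{Ton19} meets at the first level is not forced by the amount of data. What is forced is degree of order $2^\ell d$ at level $\ell$, which is the rate of the univariate algorithm. Theorem \ref{thm:data} also applies to methods that have no levels.

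\begin{thm}\label{thm:slp}
Let $A$ be symbolic and let $e<n$. Consider a straight-line program with operations $+,-,\times,\div$ that computes $\Det(A)$ from the entries of $A$ and constants in $F$. At least $\frac12(\frac{n^2}e-n)$ of its steps have a result that is not a polynomial of degree at most $e$.
\end{thm}

\begin{proof}
Call such steps high, and suppose that there are $h$ of them. Among their operands, at most $2h$ are polynomials of degree at most $e$. Every other operand of a high step is the result of an earlier high step. By induction, the result of every high step is a rational function of these polynomials. The step that produces $\Det(A)$ is high, because $e<n$. Theorem \ref{thm:data} now gives $2h\geq n^2/e-n$.
\end{proof}

\subsection{Limitations of the Bounds}

The lower bounds for the symbolic matrix apply to formulae that are valid for that matrix, whatever polynomials are later substituted for its entries. The fraction free recursion of \cite{Ton19} is of this kind. They do not apply to a method that inspects the coefficients of the entries, such as one based on $\sigma$-bases or interpolation. A particular matrix in $m$ variables has $\rel(A)\geq n^2-m$, so Theorem \ref{thm:main} says nothing about it when $m$ is small.

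Theorem \ref{thm:upper} counts scalars and does not bound the cost of computing them. Indeed Algorithm \ref{alg:P} itself uses $A^{-1}$. Formula (\ref{eqn:formula}) shows that the lower bound is sharp, and is not offered as a faster algorithm. Likewise, the subproblem in Theorem \ref{thm:levels} is a block Hankel problem, and not a set of smaller inversions. Finally, the proof of Theorem \ref{thm:variety} is analytic, so we claim the lower bounds only in characteristic zero.

\section{Other methods}

The closest earlier lower bounds that we know are those of Agrawal, Saha, Saptharishi and Saxena \cite{ASSS12}, who also consider the determinant as a function of polynomials of small transcendence degree $s$. They prove that $s=\Omega(n)$ when these are products of linear polynomials. For general polynomials they prove that one of them has $2^{\Omega(n/s)}$ terms, which for degree $e$ gives $s=\Omega(n/(e\log n))$. Differentiating the algebraic relation, as we do in Theorem \ref{thm:data}, is the first step of their Jacobian method.

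A related measure is the strength of the determinant, the least number of products of forms of lower degree that sum to it. Lampert and Moshkovitz \cite{LM25} conjectured that it is unbounded, and Chen and Zhao \cite{CZ26} proved that it equals $n$ when $n$ is prime. This gives $s\geq n$ for prime $n$, if the determinant is a polynomial in $s$ forms of lower degree. The Laplace expansion shows that strength cannot give more than $n$.

When the determinant is a polynomial in $s$ forms of degree at most $e$, there is also an elementary argument. The determinant vanishes to order at least $n/e$ at every common zero of the forms. These zeros therefore have corank at least $n/e$, and so $s\geq(n/e)^2$. For $e\leq n/2$, Theorem \ref{thm:data} is stronger by a factor of order $e$. It also allows inhomogeneous polynomials and divisions, and the upper bound in Theorem \ref{thm:levels} does use a division.

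On the algorithmic side, Villard's algorithm \cite{Vil26} passes through block Krylov sequences like those of Theorem \ref{thm:levels}, for a matrix that depends on a homotopy parameter. At each step it halves the block size and doubles the degree. Theorem \ref{thm:levels} shows that the relation between amount of data and degree in such sequences is optimal up to a constant factor. We know of no earlier lower bound of this order.

\section{Conclusions and Further Questions}

For the symbolic matrix in characteristic zero, lowering the degree of the inverse below $e$ costs $n^2/e$ scalars, up to an additive error of $n$. The $\bigO(n)$ scalars of the fraction free Strassen recursion therefore leave degree of order $n$, both in the output and in the first $\Delta$, and no other choice of that many scalars does better. If the recursion may pass down arbitrary polynomials that determine the determinant, then the degree at level $\ell$ can be lowered to order $2^\ell$, and no further.

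\medskip\noindent We leave the following questions open.
\begin{itemize}
\item What is the term of order $n$ in Theorem \ref{thm:variety}? For $e=2$ and even $n$, Remark \ref{rmk:symplectic} places it between $-n$ and $-n/2$.
\item What is the right constant in Theorem \ref{thm:levels}? For $\ell=1$ the lower bound $e_1\geq2$ is attained: $\Det(A)$ is, up to sign, the Pfaffian of $A^TJA$, where $J$ is the standard symplectic matrix. For large $\ell$ with $4^\ell\leq n$, a factor of about $4$ remains.
\item How many polynomials of degree $e$ are needed if $\Det(A)$ must be a polynomial in them? Theorem \ref{thm:data} still applies, but our matching construction does not.
\item Does Theorem \ref{thm:main} hold in positive characteristic? The proof of Theorem \ref{thm:upper} works over every field.
\end{itemize}

\end{document}
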